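# On the Limits of Adaptive Data Preconditioning for Regularized Loss Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Jin, Zhu and Lin split the condition number of regularized loss minimization into a data ingredient and a functional ingredient, and controlled the first by whitening the data once. What remains is the ratio $\kappa=L/\beta$ between the extreme curvatures of the scalar loss. Newton, reweighted least squares and interior point methods try to reduce it by whitening again, with new weights, at every step. We prove that this gains only a constant factor in the worst case. Any randomized algorithm needs $\Omega(\sqrt\kappa\log(1/\epsilon))$ steps on instances of polynomial size, even with exact linear solves, arbitrary weight matrices and unlimited computation. One whitening followed by Nesterov's method is therefore optimal. We also obtain nearly sharp bounds for the logistic and absolute losses, and polynomial lower bounds on the number of exact solves for linear programming and for $\ell_p$ regression with any $p\ne2$. The main tool is a bound, valid for all weights, on what exact solves reveal about a random subspace.

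## 1 Introduction

Linear predictors are commonly trained by regularized loss minimization (RLM):
$$\min_{w\in\mathbb R^d}\;F(w)=\frac1n\sum_{i=1}^n\ell(x_i^\top w,y_i)+\frac\lambda2\|w\|^2. \tag{1}$$
Yang, Jin, Zhu and Lin [1] asked whether first-order methods can be freed from the condition number of (1), which is large when $\lambda$ is small. They factored it into a *data ingredient* and a *functional ingredient*. For losses with $\beta\le\ell''\le L$, they preconditioned the data by the inverse square root of $(\lambda/\beta)I+\frac1n\sum_ix_ix_i^\top$. The functional ingredient then becomes about $\kappa=L/\beta$.

With full gradients and acceleration, this preconditioner gives relative accuracy $\epsilon$ in $O(\sqrt\kappa\log(1/\epsilon))$ steps, whatever the data and $\lambda$. However, $\kappa$ can itself be large. It is of order $e^r$ for the logistic loss on predictions in $[-r,r]$, and it is infinite for the absolute loss.

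The usual remedy is to precondition repeatedly, with weights that reflect the current curvature of the loss. Many such methods are randomized, for example through sketching or leverage score estimation. This leads to our question: *can adaptive data preconditioning reduce the functional ingredient?*

We show that it cannot. Our contributions are as follows.

1. We construct random data containing a hidden chain, of which each exact weighted least squares solve uncovers at most one link (Theorem 1).
2. We deduce that $\Theta(\sqrt\kappa\log(1/\epsilon))$ preconditioned steps are necessary and sufficient (Theorem 2).
3. We show that about $e^{r/2}$ steps are necessary for the logistic loss, and that the best rate for the absolute loss is about $1/T$. Polylogarithmically many solves cannot suffice for linear programming or $\ell_p$ regression (Theorem 3).

## 2 Related Work

**Upper bounds.** A fixed least squares preconditioner also appears in [2], and it is combined with leverage score sampling in [3]. Adaptive weights underlie the Newton sketch [4] and fast methods for losses of logistic type [5, 6]. They also give $\tilde O_p(n^{|p-2|/(2p+|p-2|)})$ solves for $\ell_p$ regression [7] and $\tilde O(\sqrt d)$ randomized solves for linear programming [8]. When these bounds avoid $\kappa$, they depend on the dimension or on the size of the solution.

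**Lower bounds.** Our chain is modeled on Nesterov's tridiagonal quadratic [9]. Lower bounds for randomized algorithms using matrix-vector products are proved in [10–13]. Their regression instances are quadratic, so one step of our oracle solves them.

The closest work is by Arjevani and Shamir [14]. They prove a square-root lower bound for deterministic second-order methods on general functions, by flattening the function near each query. Their finite-sum bounds allow randomization, but restrict the linear algebra in a way that excludes Newton's method and the Newton sketch. Randomized bounds such as [15] also hide directions in flat regions. Flattening does not help here, since the algorithm may choose weights unrelated to the local curvature. Lower bounds for interior point methods [16, 17] concern particular path-following schemes. We know of no published lower bound covering arbitrary randomized algorithms with exact, arbitrarily weighted solves.

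**Techniques.** Planting sparse vectors in a random subspace is a known model [18]. Lemma 3 is a computation in the style of the conic Steiner formula [19]. Its conclusion resembles the leave-one-out description of high-dimensional M-estimators [20], but it is non-asymptotic and uniform over all weights.

## 3 Preliminaries

Let $X$ have rows $x_i^\top$. We write $\Pi_S$ for the orthogonal projector onto $S$, and $A|_S$ for the compression of $A$ to $S$. The letters $C,c$ denote positive absolute constants that may change from line to line. "Whp" means with probability $1-o(1)$ as $n\to\infty$, uniformly over algorithms.

**Assumption 1.** The function $\ell(\cdot,y)$ is $\beta$-strongly convex and $L$-smooth. We set $\kappa=L/\beta$.

**Definition 1.** A *preconditioned step* specifies $D\succeq0$ and $\rho\ge0$ with $D+\rho I\succ0$, and vectors $b,b'$. It returns exactly
$$w=(\rho I+X^\top DX)^\dagger(X^\top b+b')\qquad\text{and}\qquad Xw.$$
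An algorithm knows $\ell$, $\lambda$ and the labels, and accesses $X$ only through such steps. It is otherwise an arbitrary measurable randomized procedure.

The matrix $D$ need not be diagonal or well conditioned. Taking $D=0$ and $\rho=1$ gives products with $X$ and $X^\top$. Newton steps, gradient steps on whitened data, and their subsampled or sketched versions with $\rho>0$ each cost one step.

**Proposition 1** (known; see [1, 2, 9]). *Under Assumption 1, $O(\sqrt\kappa\log(1/\epsilon))$ steps with one fixed preconditioner find $\hat w$ with*
$$F(\hat w)-\min F\le\epsilon\,(F(0)-\min F). \tag{2}$$

*Proof.* The objective is $1$-strongly convex and $\kappa$-smooth in the norm of $\lambda I+\beta X^\top X/n$, on the range of that matrix. Each iteration of Nesterov's method in this norm uses one step. ∎

Our instances have $X=\Pi_V$ for a hidden subspace $V\subset\mathbb R^n$, so the data are already white on their span.

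**Definition 2.** A *query* is a pair $(D,b)$ with $D\succ0$. Its *answer* is the minimizer of $\frac12v^\top Dv-b^\top v$ over $v\in V$.

**Lemma 1.** *If $X=\Pi_V$, an algorithm with $T$ steps and output $\hat w$ can be simulated with $2T+1$ queries, the last of which has answer $X\hat w$.*

*Proof.* In Definition 1, $Xw$ is the answer to $(D+\rho I,b+b')$. The vector $w-Xw$ is $(b'-\Pi_Vb')/\rho$ if $\rho>0$, and zero otherwise. Each of $\Pi_Vb'$ and $\Pi_V\hat w$ takes one query with $D=I$. ∎

The same proof applies when every row of $X$ is listed twice. Our distributions do not depend on the algorithm, so we may fix its random bits.

## 4 Theory

### 4.1 A hidden chain

A first attempt is to place Nesterov's chain on a few examples. This fails because a randomized algorithm can locate them through their leverage scores. We therefore spread each link over many examples and add a large random subspace.

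Put $M=n^{1/100}$ and $k=\lceil n/M\rceil$. Fix a length $2\le m\le M$ and heights $K_0,\dots,K_m\in[1,M]$. *Link* $t$ is a pair of vectors $(q_t,s_t)$ in $\mathbb R^n$. The entries of $q_t$ are standard Gaussian. Each entry of $s_t$ equals $\pm K_t$ with probability $1/(2K_t^2)$ each, and is zero otherwise. All entries are independent. Define
$$g_t=\tfrac12(q_t+s_t),\qquad h_t=\tfrac12(q_t-s_t),\qquad z_t=h_{t-1}+g_t,$$
and $Z=[z_1,\dots,z_m]$. Let $V$ be uniform among the $k$-dimensional subspaces containing the columns of $Z$. Call this distribution $\mathcal P$.

From $g_t$ one can locate the spikes $s_t$ and so recover $h_t$, which points to $z_{t+1}$. This recovery is nonlinear. Since $g_t$ and $h_t$ are uncorrelated, a linear solve cannot carry it out internally.

**Theorem 1.** *Suppose an algorithm knows link $0$ and makes $T<m$ queries. Whp under $\mathcal P$, every answer $v$ satisfies*
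$$|\langle v,z_j\rangle|\le n^{1/10}\|v\|\qquad\text{for all }j>T.$$

Here $\|z_j\|\approx\sqrt n$, so the answers are nearly orthogonal to the rest of the chain. The proof is in Appendices A and B.

We record some elementary facts. If $a_0=1$ and $a_{m+1}=0$, then
$$g_0+\sum_{t=1}^ma_tz_t=\underbrace{\sum_{t=0}^m\frac{a_t-a_{t+1}}2s_t}_{s}+\underbrace{\sum_{t=0}^m\frac{a_t+a_{t+1}}2q_t}_{q}. \tag{3}$$
By Chebyshev's inequality, whp each $s_t$ has at most $2n/K_t^2$ nonzero entries, and the Gram matrix of the $2m+2$ link vectors is entrywise within $M^2\sqrt n$ of $nI$. Hence, if $u$ is a combination of link vectors with a fixed coefficient vector $\mathbf c$, then whp
$$\|\Pi_Vu\|\le2n^{-1/2}\big\|\mathbb E[Z^\top u]\big\|+C\|\mathbf c\|\sqrt{n/M}. \tag{4}$$
Indeed, the Gram estimate controls the projection onto the span of $Z$. The projection onto the random remainder of $V$ has norm at most $2\sqrt{k/n}\,\|u\|$ whp.

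Throughout this section, $B=3\sqrt{m\log n}$.

### 4.2 The functional ingredient

Let $\ell(z,y)=f(z-y)$ be any loss satisfying Assumption 1 with $f(x)=\beta x^2/2$ for $|x|\le1$ and $f''(x)=L$ for $|x|\ge2$. It may be infinitely differentiable.

**Theorem 2.** *Let $\kappa\ge4$, $\epsilon\le(16\kappa)^{-2}$, $n\ge\epsilon^{-C}$ and $0\le\lambda\le L/n^2$. There is a distribution over data and labels on which every randomized algorithm with*
$$T<\tfrac1{24}\sqrt\kappa\log(1/\epsilon)-1$$
*preconditioned steps achieves (2) with probability at most $0.01$.*

*Proof.* Take $m=\lfloor\sqrt M\rfloor$, $K_t=M$, $X=\Pi_V$ and labels $-g_0/B$. After rescaling $w$ and $F$, the labels are $-g_0$ and the loss is $f_B(x)=B^2f(x/B)$. Put
$$\theta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad a_t=\theta^t\quad(t\le m),\qquad v^\circ=\sum_{t=1}^ma_tz_t.$$
All estimates below hold whp.

We first show that $v^\circ$ is close to the optimal prediction vector $v_*$. Write $g_0+v^\circ=s+q$ as in (3), and let $u=Ls+\beta q$. We have $\|q\|_\infty\le B$. Thus $f_B'(s_i+q_i)=u_i$ when $s_i=0$. On the remaining $O(mn/M^2)$ coordinates, the two differ by at most $3LB$. Also
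$$\tfrac4n\,\mathbb E\langle z_t,u\rangle=L(2a_t-a_{t-1}-a_{t+1})+\beta(2a_t+a_{t-1}+a_{t+1}).$$
This vanishes for $t<m$, because $L(1-\theta)^2=\beta(1+\theta)^2$. For $t=m$ it is $O(L\theta^{m-1})$.

By (4), the gradient of $nF$ at $v^\circ$ has norm at most $CL\sqrt n\,(M^{-1/4}+\theta^{m-1})$. This bound absorbs the regularizer's contribution $n\lambda\|v^\circ\|$. Since $nF$ is $\beta$-strongly convex on $V$ and $n\ge\epsilon^{-C}$, we get $\|v_*-v^\circ\|\le\epsilon\sqrt n/4$.

Now let $\hat v=X\hat w$ and $j=2T+2\le m$. Since $\log(1/\theta)\le3/\sqrt\kappa$, we have $\theta^{2j}>\sqrt\epsilon$. The Gram estimate gives
$$\langle v^\circ,z_j\rangle=(1+o(1))\,n\theta^j,\qquad\|v^\circ\|\le\kappa^{1/4}\sqrt n.$$
Lemma 1 and Theorem 1 give $|\langle\hat v,z_j\rangle|\le n^{1/10}\|\hat v\|$. Together these force $\|\hat v-v^\circ\|\ge\theta^j\sqrt n/2$. Therefore
$$F(\hat w)-\min F\ge\frac\beta{2n}\|\hat v-v_*\|^2\ge\frac{\beta\theta^{2j}}{32}.$$
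Finally, $F(0)-\min F\le L\|g_0\|^2/(2n)\le L/2$. The relative error thus exceeds $\sqrt\epsilon/(16\kappa)\ge\epsilon$. ∎

**Remark 1.** By Proposition 1 and Theorem 2, the fixed preconditioner of [1] with acceleration is optimal up to a constant, among guarantees that do not depend on the dimension. Some growth of $n$ is unavoidable, since $d$ steps reveal all of $X$.

**Remark 2.** The theorem counts applications of a preconditioner. Reading one example costs one step, so it does not bound the number of epochs of incremental methods. Nor does it bound the running time of methods that inspect all entries of $X$.

### 4.3 Losses with little curvature

We next show that the curvature assumption cannot be dropped. Here $\lambda=0$.

**Theorem 3.** *In each case below there is a distribution on which the conclusion holds with probability at least $0.99$, for every randomized algorithm with $T$ steps.*

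*(a) Logistic regression with known offsets. Let $r$ be large and $T\le ce^{r/2}/r^{3/2}$. There are $e^{O(r)}$ examples. Some $w^\circ$ has all predictions, offsets included, in $[-r,r]$, and $F(\hat w)>2F(w^\circ)$.*

*(b) Absolute loss. Let $T$ be large. There are $n=T^{O(1)}$ examples and a known number $R$. Some $w^\circ$ has $\|Xw^\circ\|\le R\sqrt n$, and $F(\hat w)-F(w^\circ)\ge cR/(T\log T)$.*

*(c) $\ell_p$ regression. Fix $p\in[1,\infty]\setminus\{2\}$. Let $n$ be large and $T\le n^{|1-2/p|/1000}$. Then $\|X\hat w-y\|_p>2\min_w\|Xw-y\|_p$.*

The cases $p=1$ and $p=\infty$ are linear programs. For the proof, put $j=2T+2$, $\hat v=X\hat w$ and $\hat\Delta=g_0+\hat v$.

**Lemma 2.** *Let $j\le m\le M^{1/6}$. Let $u$ be a fixed combination of link vectors with coefficients in $[-1,1]$. Suppose $\mathbb E\langle u,g_0\rangle=n/2$, $\mathbb E\langle u,z_j\rangle=\pm n/2$, and $\mathbb E\langle u,z_t\rangle=0$ for $t\ne j$. Whp, either $\|\hat\Delta\|_1>2M^{1/6}n$ or $\langle u,\hat\Delta\rangle\ge n/4$.*

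*Proof.* The space $V+\mathbb Rg_0$ is the range of $\Gamma=[g_0,Z,G]$, where $G$ is an independent Gaussian matrix. Whp $\|\Gamma\|\le3\sqrt n$.

For a unit vector $x$, the Gaussian part of each entry of $\Gamma x$ has variance at least $c/m^2$, by the expansion in (3). Jensen's inequality gives $\mathbb E\|\Gamma x\|_1/n\ge c/m$. By symmetrization and contraction, the expected supremum over $x$ of the deviation of $\|\Gamma x\|_1/n$ from its mean is at most $4\sqrt{(k+1)/n}=o(1/m)$. So whp $\|\Delta\|_1\ge c\sqrt n\|\Delta\|/m$ on the range of $\Gamma$.

If $\|\hat\Delta\|_1\le2M^{1/6}n$, it follows that $\|\hat v\|\le CM^{1/3}\sqrt n$. By (4), $\|\Pi_V(u\mp z_j/2)\|\le CM^{-5/12}\sqrt n$. With Theorem 1 this gives $\langle u,\hat v\rangle=o(n)$, while $\langle u,g_0\rangle=n/2+o(n)$. ∎

*Proof of Theorem 3.* We use two choices of parameters. All estimates hold whp.

*First choice.* Let $m=j$, $K_m=1$, and $K_t=K$ for $t<m$, where $m\le K\le M^{1/6}$. Taking $a_1=\dots=a_m=1$ in (3) gives a residual $\Delta^\circ\in g_0+V$ with $\|\Delta^\circ\|_\infty\le B$.

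The vector $u=\sum_{t<m}s_t$ meets the conditions of Lemma 2. It has $\|u\|_1\le2mn/K$ and $\|u\|_\infty\le K\log n$. Either alternative of the lemma therefore yields
$$\frac1n\sum_i\Big(|\hat\Delta_i|-\frac K{12m}\Big)_+\ge\frac1{12K\log n}. \tag{5}$$

For (a), list each row twice, with labels $\pm1$ and offsets $g_{0,i}/B\pm(r-1)$, and scale $w$ by $B$. The residual $\Delta^\circ$ gives predictions in $[-r,r]$ and loss at most $e^{2-r}$. Take $K=12mBr$ and $n=\lceil e^{600r}\rceil$. Since $\log(1+e^x)\ge x_+$, inequality (5) gives
$$F(\hat w)\ge\frac1{24KB\log n}\ge\frac c{r^3m^2}.$$
This proves (a).

For (c) with $p>2$, take $K=M^{1/6}$ and $y=-g_0$. Then (5) gives
$$\frac{\|\hat\Delta\|_p}{\|\Delta^\circ\|_p}\ge\frac{K^{1-2/p}}{12mB\log n}\longrightarrow\infty.$$

*Second choice.* Let $p<2$, $y=-g_0$, $K_t=M^{1/6}$ and $j\le m\le n^{(2/p-1)/900}$. Taking $a_t=(-1)^t(1-\frac t{m+1})$ in (3) gives a residual with
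$$n^{-1/p}\|\Delta^\circ\|_p\le C\big(mM^{(1-2/p)/6}+m^{-1/2}\big)\le Cm^{-1/2}.$$
Apply Lemma 2 to $u=\sum_{t<j}(-1)^tq_t$, for which $\|u\|_\infty\le2\sqrt{j\log n}$. It gives
$$n^{-1/p}\|\hat\Delta\|_p\ge\frac{\|\hat\Delta\|_1}n\ge\frac1{8\sqrt{j\log n}}.$$
The largest admissible $m$ proves (c) for $p<2$. For (b), take $p=1$, $n=T^{1000}$, $m=\lceil CT\log n\rceil$ and $R=2\sqrt m$. ∎

**Remark 3.** Parts (a) and (b) are nearly sharp. Extending the logistic loss quadratically outside $[-r,r]$ gives a majorant with $\kappa=O(e^r)$, to which Proposition 1 applies. For the absolute loss, smoothing [21] on whitened data gives error $O(R/T)$. We make no claim that the exponent in (c) is sharp.

## 5 Conclusions

Whitening removes the data ingredient from the number of preconditioned steps. We have shown that adaptive weights, randomization and exact solves together cannot improve the remaining dependence on the functional ingredient. The exact number of randomized solves needed as a function of $n$ remains open.

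## Appendix A: Exact solves on a random subspace

Let $\mathcal Q$ be defined like $\mathcal P$, except that $Z$ is standard Gaussian and independent of link $0$. Under $\mathcal Q$, the subspace $V$ is uniform.

A *state* is a pair of orthogonal subspaces $(U,U')$ with $U\subseteq V\perp U'$. Its unexplored space is $N=(U+U')^\perp$. We say that $V$ is *uniform given the state* if $V\cap N$ is a uniform subspace of $N$. Starting from $U=U'=0$, we allow at most $m$ moves of each of two kinds.

A **reveal** discloses the next column $z_j$ and adds it to $U$.

A **solve** answers a query $(D,b)$ by $v$. Minimizing over the $U$-component leaves a query $(\bar D,\bar b)$ on $N$, where $\bar D$ is a Schur complement of $D|_{U'^\perp}$. Its answer on $V\cap N$ and its residual are
$$\bar v=\Pi_Nv,\qquad\bar u=\bar b-\bar D\bar v=\Pi_{U'^\perp}(b-Dv). \tag{6}$$
The vector $\bar v$ determines $v$. The move adds $\bar v$ to $U$ and $\bar u$ to $U'$.

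A query with $\bar b=0$ has a known answer, so we may replace it by any other query. Then $\bar v$ and $\bar u$ are almost surely nonzero whenever $V\cap N$ has a density. This remains so if reveals occur between choosing the query and solving it, because they do not change $\bar u$.

In the appendices, $\hat v$ and $\hat u$ denote the unit vectors along $\bar v$ and $\bar u$. Fix $\omega\in(0,\pi/2)$ by $\sin^2\omega=k/n$, and record
$$\xi=\cos\omega\;\hat v-\sin\omega\;\hat u.$$
We will show that $\xi$ is nearly uniform, whatever the weights. On $N'=N\ominus\operatorname{span}(\hat v,\hat u)$, define the positive definite matrix
$$A=\tan\omega\,\frac{\|\bar v\|}{\|\bar u\|}\Big(\bar D-\frac{\bar D\hat v\hat v^\top\bar D}{\hat v^\top\bar D\hat v}\Big)\Big|_{N'}. \tag{7}$$
Let $\Omega_i$ be the area of the unit sphere in $\mathbb R^i$. Let $\sigma_i(A)$ be the $i$th elementary symmetric polynomial of the eigenvalues of $A$.

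**Lemma 3.** *Let $V$ be uniform given the state, with $\dim N=n'$ and $\dim(V\cap N)=k'$. Then $\xi$ determines the answer. Consider the measure under which $\xi$ is uniform on the sphere of $N$, restricted to attainable values, and $W=V\cap N'$ is a uniform $(k'-1)$-dimensional subspace of $N'$. The law of $(\xi,W)$ has density*
$$J=\frac{\Omega_{k'}\Omega_{n'-k'}}{\Omega_{n'-1}(\cos\omega)^{n'-k'-1}(\sin\omega)^{k'-1}}\cdot\frac{\det(A|_W)}{\det(I+A)}$$
*with respect to this measure.*

*Proof.* A unit vector $\hat v$ with $\bar b^\top\hat v>0$ determines $\bar v=\hat v\,(\bar b^\top\hat v)/(\hat v^\top\bar D\hat v)$, and hence $\bar u$. A subspace has answer $\bar v$ exactly when it contains $\hat v$ and is orthogonal to $\hat u$. So $(\hat v,W)\mapsto\mathbb R\hat v\oplus W$ is a smooth bijection onto almost all of the Grassmannian.

Differentiation shows that a variation $\dot v\in N'$ of $\hat v$ changes $\hat u$ by $-\cot\omega\,A\dot v$. A tangent vector to the Grassmannian is a linear map from $\mathbb R\hat v\oplus W$ to $\mathbb R\hat u\oplus W'$, where $W'=N'\ominus W$. It has three blocks.

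- The image of $\hat v$ is the component of the variation of $\hat v$ in $\mathbb R\hat u\oplus W'$.
- The block from $W$ to $\mathbb R\hat u$ is minus the $W$-component of the variation of $\hat u$.
- The block from $W$ to $W'$ is the only one affected by varying $W$ inside $N'$.

The differential is therefore block triangular, with determinant $\det(\cot\omega\,A|_W)$. The Grassmannian of $a$-planes in $\mathbb R^{a+b}$ has volume $\prod_{i\le a+b}\Omega_i/(\prod_{i\le a}\Omega_i\prod_{i\le b}\Omega_i)$. Hence $(\hat v,W)$ has density
$$\frac{\Omega_{k'}\Omega_{n'-k'}}{\Omega_{n'-1}}\det(\cot\omega\,A|_W)$$
with respect to the uniform probability measures.

Next, the map $\hat v\mapsto\xi$ is injective. For $\tau>0$, consider the convex cones
$$\mathcal C_\tau=\{x\in N:\bar b^\top x\ge\tau\sqrt{x^\top\bar Dx}\}.$$
Choose $\tau$ so that equality holds at $\hat v$. Then $-\hat u$ is an outer normal there. Thus $\cos\omega\,\hat v$ is the point of $\mathcal C_\tau$ nearest to $\xi$, at distance $\sin\omega$. This point is interior to every cone with smaller $\tau$, so those cones are strictly closer to $\xi$. Hence $\xi$ determines $\tau$, and then $\hat v$.

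Finally, the differential of $\hat v\mapsto\xi$ acts on $N'$ as $\cos\omega\,(I+A)$. Modulo $N'$, it sends $\hat u$ to the unit vector $\sin\omega\,\hat v+\cos\omega\,\hat u$. Its determinant is $(\cos\omega)^{n'-2}\det(I+A)$. Dividing by this gives $J$. ∎

**Lemma 4.** *Let $A\succ0$ act on a space of dimension $a<n$. Let $W$ be uniform among the $j$-dimensional subspaces that contain $S$ and are orthogonal to $S'$, where $S\perp S'$ have dimensions $i,i'$. Then*
$$\big(\mathbb E\det(A|_W)^m\big)^{1/m}\le n^m\,\sigma_j(A)\Big/\binom{a-i-i'}{j-i}.$$

*Proof.* The determinant is the quadratic form of $\wedge^jA$ at the unit Plücker vector of $W$. The second moment matrix of that vector is a projector divided by its rank, which is the displayed binomial coefficient. Since $\operatorname{tr}\wedge^jA=\sigma_j(A)$, the first moment obeys the bound without the factor $n^m$.

To compare moments, take the Schur complement of $A$ with respect to $S$ and diagonalize it on $(S+S')^\perp$. By Cauchy–Binet, $\det(A|_W)$ is a nonnegative combination of the squared Plücker coordinates of $W\ominus S$. These are identically distributed. By Minkowski's inequality, it suffices to bound the ratio of the $L^m$ and $L^1$ norms of one of them.

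Represent $W\ominus S$ as the range of a Gaussian matrix $G$. A squared maximal minor of $G$ is the corresponding squared Plücker coordinate times the independent factor $\det(G^\top G)$. So the ratio is at most that of the squared minor, which is a product of independent variables $\chi_l^2$, $l\le j-i$. Since $\|\chi_l^2\|_{L^m}\le l+m-1$, this ratio is at most $\prod_l(l+m-1)/l\le n^m$. ∎

**Lemma 5.** *Let $V$ be uniform given a state reached after $i$ solves, and reveal $z_j$ using its conditional law under $\mathcal Q$. Put $S=\operatorname{span}(z_1,\dots,z_{j-1})$, $z'=\Pi_{S^\perp}z_j$ and $\phi=\|\Pi_Uz'\|^2/\|z'\|^2$. With respect to the standard Gaussian measure on $U'^\perp$, the law of $z_j$ has density at most*
$$\|z'\|^i(1-\phi)^{-(n-k)/2}.$$
*Afterwards, $V$ is uniform given the new state.*

*Proof.* Given $V$ and the earlier columns, $\Pi_Sz_j$ is standard Gaussian, $\|z'\|^2\sim\chi^2_{n-j+1}$, and $z'$ has a uniform direction in $V\ominus S$. These three are independent. Rotation invariance gives the last assertion. It also shows that the two measures differ only in the laws of the independent variables $\|z'\|^2$ and $\phi$.

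Under the reveal, these laws are $\chi^2_{n-j+1}$ and $\mathrm{Beta}(\frac i2,\frac{k-j+1-i}2)$. Under the Gaussian measure, they are $\chi^2_{n-j+1-i}$ and $\mathrm{Beta}(\frac i2,\frac{n-j+1-2i}2)$. The density ratio is $\|z'\|^i(1-\phi)^{-(n-k-i)/2}$ divided by its Gaussian mean, which is at least one. ∎

The *transcript* lists the revealed columns and the recorded vectors $\xi$. In the *ideal law* on transcripts, each reveal follows Lemma 5, and each $\xi$ is uniform on the sphere of the current $N$. Runs with an unattainable $\xi$ are discarded.

**Proposition 2.** *Fix an order of moves and any adaptive choice of queries. Under $\mathcal Q$, the transcript has density at most $n^{Cm^2}\eta$ with respect to the ideal law. Here $\eta=e^{-k/4}$ if the last solve has $\operatorname{tr}A(I+A)^{-1}\le k/4$, and $\eta=1$ otherwise.*

*Proof.* Draw an ideal transcript, and then draw $V$ uniformly given its final state. By Lemmas 3 and 5 and induction, the law of the transcript and $V$ under $\mathcal Q$ has density $\prod_lJ_l$ with respect to this measure. The product runs over the solves.

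Integrate out $V$ using Hölder's inequality and Lemma 4. All dimensions involved are within $O(m)$ of $n$, $k$ or $n-k$. Put $\Lambda=(\cos\omega)^{-(n-k)}(\sin\omega)^{-k}$. By Stirling's formula, up to factors $n^{O(m)}$, the ratio of sphere areas in $J$ is $\Lambda$, its trigonometric factor is $\Lambda$, and the binomial coefficient in Lemma 4 is $\Lambda^2$. So each solve contributes at most
$$n^{Cm}\,\frac{\sigma_{k'-1}(A)}{\det(I+A)}\le n^{Cm}.$$
For the factor $\eta$, use $k'-1\ge0.9k$ and
$$2^{k'-1}\sigma_{k'-1}(A)\le\det(I+2A)\le\det(I+A)\,e^{\operatorname{tr}A(I+A)^{-1}}.\qquad∎$$

## Appendix B: Proof of Theorem 1

We let the algorithm see the whole transcript. In round $t$ it chooses a query, then $z_t$ is revealed, and then the query is solved. This gives vectors $\hat v_t,\hat u_t,\xi_t$. Call the round *good* if
$$\|\xi_t\|_\infty\le M^8/\sqrt n\qquad\text{and}\qquad|\langle\xi_t,z_j\rangle|\le M^8\quad\text{for all }j>t.$$
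Call the instance *regular* if $\|h_0\|\le\sqrt n$ and $Z^\top Z$ is entrywise within $4M^2\sqrt n$ of $nI$. This holds whp.

Suppose the instance is regular and rounds $1,\dots,i$ are good. For $i\le j'<j$, let $S=\operatorname{span}(z_1,\dots,z_{j'})$ and $U=S+\operatorname{span}(\hat v_1,\dots,\hat v_i)$. The vectors $\hat v_l$ are orthonormal, and $\hat v_l\perp z_1,\dots,z_l$. Every column $z$ of $Z$ satisfies $\langle\xi_l,z\rangle=\cos\omega\,\langle\hat v_l,z\rangle$. Hence $\|\Pi_S\hat v_l\|\le CM^{8.5}/\sqrt n$ and $\|\Pi_Sz_j\|\le CM^{2.5}$. Using the nearly orthonormal basis $\Pi_{S^\perp}\hat v_l$ of $U\ominus S$, we get
$$\cos^2\omega\,\|\Pi_{U\ominus S}z_j\|^2=\sum_{l\le i}\langle\xi_l,z_j\rangle^2+O\Big(\frac{M^{20}}{\sqrt n}\Big),\qquad\|\Pi_Uz_j\|\le M^9. \tag{8}$$

All answers lie in $U$, so the theorem follows if all rounds are good. Fix $t$, and let $\mathcal E$ be the event that the instance is regular and round $t$ is the first bad round. We prove that $\mathcal P(\mathcal E)\le e^{-cM^4}$.

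**Step 1: change of measure.** Alter round $t$ by revealing all of $z_t,\dots,z_m$ before the solve. Write $N^*,\hat v^*,\xi^*$ for the unexplored space and the vectors of this altered solve. The altered transcript determines whether $\mathcal E$ occurs.

Let $\nu$ be the density of $Z$ under $\mathcal P$ given link $0$, and let $\gamma$ be the standard Gaussian density. Then $d\mathcal P/d\mathcal Q=\nu(Z)/\gamma(Z)$. On $\mathcal E$, estimate (8) bounds the density in Lemma 5 by
$$n^{Cm}\exp\Big(\frac12\sum_{l<\min(j,t)}\langle\xi_l,z_j\rangle^2\Big).$$
The Gaussian densities cancel up to a factor $(2\pi)^{m^2}$. Proposition 2 therefore gives
$$\mathcal P(\mathcal E)\le n^{Cm^2}\int\mathbf 1_{\mathcal E}\,\eta\,\exp\Big(\frac12\sum_{j}\sum_{l<\min(j,t)}\langle\xi_l,z_j\rangle^2\Big)\nu(Z). \tag{9}$$
The integral averages over link $0$ and then runs through the moves in order. Each recorded vector is uniform, and each $z_j$ is integrated against Lebesgue measure on the current $U'^\perp$.

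We now express (9) through independent variables. For $l<t$, generate $\xi_l$ by normalizing the projection of $\zeta_l\sim\mathcal N(0,I/n)$ onto the current $N$. Given the past, the event $\|\zeta_l-\xi_l\|\le M/\sqrt n$ is independent of $\xi_l$ and has probability at least $1/2$. We add these events to $\mathcal E$ at a cost of $2^m$. Generate $\xi^*$ in the same way from $\zeta\sim\mathcal N(0,I)$, with no added restriction.

Next write $z_j=\Pi_{U'^\perp}\tilde z_j$, and integrate $\tilde z_j$ over the set $\|\Pi_{U'}\tilde z_j\|\le n^{-2}$. Dividing by the volume of the small ball costs $n^{Cm}$ per column. The density $\nu$ is a mixture of Gaussians with means of norm $O(M\sqrt{mn})$ and a common inverse covariance of norm at most $4m^2$. Near a regular instance we thus have $\|\nabla\log\nu\|\le n$, and so $\nu(Z)\le2\nu(\tilde Z)$.

After solve $l$, both $\zeta_l$ and $\xi_l$ lie in $U+U'$. By (8), $\langle\xi_l,z_j\rangle=\langle\zeta_l,\tilde z_j\rangle+O(M^{10}/\sqrt n)$. Hence
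$$\mathcal P(\mathcal E)\le n^{Cm^2}\,\mathbb E\Big[\mathbf 1_{\mathcal E}\,\eta\,\exp\Big(\frac12\sum_j\sum_{l<\min(j,t)}\langle\zeta_l,\tilde z_j\rangle^2\Big)\Big]. \tag{10}$$
Here $\tilde z_j=h_{j-1}+g_j$ is built from links as in Section 4.1, independently of the Gaussian vectors. The event $\mathcal E$ includes the restrictions just introduced.

**Step 2: tilting.** Round $\langle\zeta_l,\tilde z_j\rangle$ to the nearest integer $a_{lj}$, and use $x^2/2\le ax-a^2/2+1/8$ for $|x-a|\le1/2$. On $\mathcal E$ we have $|a_{lj}|\le2M^8$, so there are at most $n^{m^2}$ arrays.

Fix an array and $\zeta_1,\dots,\zeta_{t-1}$. Put $\Theta_j=\sum_la_{lj}\zeta_l$, with $\Theta_1=\Theta_{m+1}=0$. The $\xi_l$ are orthonormal and come from good rounds. So $\mathcal E$ is possible only if
$$\|\Theta_j\|_\infty\le4M^{17}/\sqrt n,\qquad\sum_j\|\Theta_j\|^2\le\sum_{l,j}a_{lj}^2+1.$$

The factor $\exp\sum_j\langle\Theta_j,\tilde z_j\rangle$ tilts $q_j$ by $(\Theta_j+\Theta_{j+1})/2$ and $s_j$ by $(\Theta_j-\Theta_{j+1})/2$. The squared norms of these tilts sum to $\sum_j\|\Theta_j\|^2$. An entry of $s_j$ is symmetric, has variance one and is bounded by $M$. Under a tilt $|\vartheta|\le1/M$, its log-normalizer, mean and variance are therefore
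$$\vartheta^2/2+O(M^2\vartheta^4),\qquad\vartheta+O(M^2|\vartheta|^3),\qquad1+O(M^2\vartheta^2).$$
Thus the total normalizer times $\exp(-\frac12\sum a_{lj}^2)$ is at most a constant.

Under the tilted law, all entries of the links are still independent, with variances $1+O(M^{36}/n)$. Also $\|\mathbb E\tilde z_j-\Theta_j\|\le1$ for $j\ge2$. Since $n^{Cm^2}\le e^{M^3}$, it suffices by (10) to prove that under each tilted law
$$\Pr(\mathcal E\text{ and }\eta=1)\le e^{-cM^4}. \tag{11}$$

**Step 3: concentration.** Condition also on links $0,\dots,t-1$. This fixes the space $N$ at the start of round $t$, and the reduced query $(\bar D,\bar b)$ on it. Moreover, $\Pi_N\Theta_j=0$ for all $j$.

For $\alpha>0$, let $E=\alpha\bar D(I+\alpha\bar D)^{-1}$, extended by zero on $N^\perp$. Let $b_\alpha$ be the unit vector along $(I+\alpha\bar D)^{-1}\bar b$. Put
$$Y=\Pi_N[\tilde z_{t+1},\dots,\tilde z_m,\zeta].$$
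We claim that, outside an event of probability $e^{-cM^4}$, the following hold on $\mathcal E$ for every $\alpha$ with $\operatorname{tr}E\ge k/4$.

1. $\|Y\|\le2\sqrt n$ and $\|Y^\top EY-(\operatorname{tr}E)I\|\le M^6\sqrt n$.
2. $\|Y^\top x\|\le M^6\|x\|$ for all $x\in\operatorname{span}(b_\alpha,E\tilde z_t)$.
3. Each of $\|\zeta\|_\infty$, $\big|\|\zeta\|-\sqrt n\big|$ and $\|\zeta-\Pi_{N^*}\zeta\|$ is at most $M^4$.

Item 3 follows from Gaussian tail bounds, since $N^*$ is independent of $\zeta$ and has codimension at most $3m$.

For the other items we use the Hanson–Wright inequality [22]. For independent centered variables with subgaussian norms at most $K$, the quadratic form of a matrix $Q$ deviates from its mean by more than $\tau$ with probability at most
$$2\exp\Big(-c\min\Big\{\frac{\tau^2}{K^4\|Q\|_F^2},\frac\tau{K^2\|Q\|}\Big\}\Big).$$
Our centered forms have $K=O(M)$, $\|Q\|=O(1)$ and $\|Q\|_F=O(\sqrt n)$. Except with probability $e^{-cM^4}$, each is within $M^4\sqrt n$ of its mean. With the same probability, a centered linear form of unit norm is at most $M^4$ in absolute value.

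Fix $\alpha$. The columns of $Y$ have means of norm at most one. Before projection their rows are independent, with covariances entrywise within $O(M^{36}/n)$ of the identity. Since $M^{36}\le\sqrt n$, applying the inequality entrywise to $Y^\top EY$ and $Y^\top Y$ proves item 1.

For item 2, let $g=g_t-\mathbb Eg_t=\tilde z_t-\mathbb E\tilde z_t$. Let $P=\operatorname{span}(b_\alpha,E\,\mathbb E\tilde z_t)$, a fixed subspace, and let $E'=\Pi_{P^\perp}E$. Any $x=a'b_\alpha+aE\tilde z_t$ has the orthogonal decomposition
$$x=\Pi_Px+aE'g.$$
Since $\|E'\|_F^2\ge(\operatorname{tr}E)^2/n-2$, concentration gives $\|E'g\|\ge c\sqrt n/M$. Hence $|a|\le CM\|x\|/\sqrt n$. The bound on linear forms gives $\|Y^\top\Pi_P\|\le CM^{4.5}$.

Only the column of $Y$ containing $h_t$ can be correlated with $g$, and
$$\operatorname{Cov}(h_{t,i},g_{t,i})=\tfrac14(\operatorname{Var}q_{t,i}-\operatorname{Var}s_{t,i})=O(M^{36}/n).$$
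So every entry of $Y^\top E'g$ is $O(M^4\sqrt n)$. Altogether $\|Y^\top x\|\le CM^{5.5}\|x\|$.

It remains to make these bounds uniform in $\alpha$. In an eigenbasis of $\bar D$, the diagonal entries of $E$ are monotone in $\alpha$ and lie in $[0,1]$. Each coordinate of $b_\alpha$ has constant sign, and its square is a rational function of degree at most $2n$. The curve $\alpha\mapsto(E,b_\alpha)$ therefore has length $O(n^2)$, regardless of $\bar D$.

Take a union bound over an $n^{-2}$-net, of size at most $n^5$, of the part of the curve with $\operatorname{tr}E\ge k/4$. At each net point we have $|a|\le\|x\|$, and hence $|a'|\le3\sqrt n\|x\|$ by regularity. So the estimates extend from the net with negligible error. This proves the claim.

**Step 4: round $t$ is good.** Assume $\mathcal E$, $\eta=1$ and items 1–3. Let $\bar v,\bar u$ be the answer and residual of query $t$ reduced to $N$. By (6), $\bar u$ is the same in the original and altered rounds, and it lies in $N^*$.

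Put $\chi=\|\Pi_{N^*}\zeta\|$. Multiply $\bar v,\bar u,\bar b$ by one positive scalar so that $\Pi_{N^*}\bar v=\chi\cos\omega\,\hat v^*$. Choose $\alpha$ so that $\alpha\|\bar u\|=\chi\sin\omega$. Then $\Pi_{N^*}(\bar v-\alpha\bar u)=\chi\xi^*=\Pi_{N^*}\zeta$. Consequently, for some $a_t\in\mathbb R$ and $\mathbf a\in\mathbb R^{m-t}$,
$$\bar v-\alpha\bar u=a_t\Pi_N\tilde z_t+Y\binom{\mathbf a}1. \tag{12}$$

By (7), the matrix $A$ of the last solve is dominated by a compression of $\alpha\bar D$. Eigenvalue interlacing and $\eta=1$ give $\operatorname{tr}E>k/4$, so the claim applies to this $\alpha$. Substituting (12) into $\bar u=\bar b-\bar D\bar v$ gives
$$\alpha\bar u=x-EY\binom{\mathbf a}1,\qquad x\in\operatorname{span}(b_\alpha,E\tilde z_t).$$
In particular, $\|x\|\le4\sqrt n\,(1+\|\mathbf a\|)$.

The first $m-t$ entries of $Y^\top\bar u$ vanish, because $\bar u\in N^*$. Items 1 and 2 then give
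$$(\operatorname{tr}E)\|\mathbf a\|\le5M^6\sqrt n\,(1+\|\mathbf a\|),\qquad\text{so}\qquad\|\mathbf a\|\le40M^7/\sqrt n.$$

In the original round, $\hat v_t$ is the direction of the component of $\bar v$ orthogonal to $\Pi_Nz_t=\Pi_N\tilde z_t$. By (12) and item 3, that component is within $CM^7$ of $\chi\cos\omega\,\hat v^*$. Therefore
$$\|\xi_t-\xi^*\|\le CM^7/\sqrt n.$$
The vector $\xi^*$ is orthogonal to every $z_j$, and item 3 gives $\|\xi^*\|_\infty\le4M^4/\sqrt n$. Thus round $t$ is good, contradicting $\mathcal E$. This proves (11), and a union bound over $t$ completes the proof. ∎
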